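# Exact Provable Robustness of Multiclass Quantum Classification via Quantum Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction of a quantum classifier can be changed by noise or by a deliberate perturbation of its input. Weber, Liu, Li, Zhang and Zhao used binary quantum hypothesis testing to certify that this does not happen. They proved their condition tight when the two largest class probabilities sum to one, and asked about the remaining cases. Here we give a condition that is necessary and sufficient for all class probabilities and all states. If the benign state is pure, it reduces to an inequality between two binary type-II error probabilities with one free angle, for every adversarial state and in every dimension. For arbitrary states, we determine exactly how much the earlier condition can lose. It overestimates the required gap between the leading classes by at most an explicit factor between $1$ and $\sqrt2$, and this factor is optimal for each value of the probability carried by the other classes. Finally, we find the optimal trace-distance radius around a pure state against mixed adversarial states, in dimension at least three. It exceeds the known radius by a factor of up to two.

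## I. INTRODUCTION

Classification is among the most studied applications of quantum machine learning. Like classical models, quantum classifiers can be misled by small changes of the input [1, 2], whether these come from imperfect hardware or from an adversary. A robustness certificate rules this out for a set of perturbed inputs. Certificates that need only the measured class probabilities are especially useful, since they require no description of the device.

Such certificates have been derived from quantum differential privacy [3] and from quantum hypothesis testing (QHT) [4]. The second approach, due to Weber et al., extends the Neyman–Pearson analysis of randomized smoothing [5]. Suppose that on a benign state $\sigma$ the top class has probability at least $p_A$ and every other class has probability at most $p_B<p_A$. The main theorem of Ref. [4] guarantees the same prediction on $\rho$ if

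$$\beta^*_{1-p_A}(\sigma,\rho)+\beta^*_{p_B}(\sigma,\rho)>1,\tag{1}$$

where $\beta^*_\alpha$ is the optimal type-II error at type-I error $\alpha$. Guan, Fang and Ying [6] obtained the fidelity certificate

$$F(\rho,\sigma)>1-\tfrac12\left(\sqrt{p_A}-\sqrt{p_B}\right)^2,\tag{2}$$

which underlies current verification software and experiments [7]. They also showed that the exact radius of a *fully known* classifier is a semidefinite program (SDP). Related bounds on expectation values use Gram matrices [8] or Rényi divergences [9].

Two questions were left open in Ref. [4]. First, condition (1) is tight for $p_A+p_B=1$, but no complete characterization of robustness was given for $p_A+p_B<1$, the usual case with more than two classes. For two pure states, (2) can hold while (1) fails, so the bare fact that (1) is not always necessary can be read off from Refs. [4, 6]. This comparison gives neither the right condition nor the possible loss, and there are robust states that both conditions miss. Second, the best trace-distance radius against mixed adversarial states was not determined.

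The obstacle is that the two optimal tests in (1) need not be outcomes of one measurement. The same obstacle arises in testing with an inconclusive outcome, which has been solved for special families of states [10, 11] and studied asymptotically [12]. In a similar spirit, Hiai, Mosonyi and Tomamichel [13, Theorem VII.1] showed that, for strictly convex $f$, the measured $f$-divergence and its counterpart built from binary tests take the same finite value only on commuting pairs.

In this work we answer both questions. We give (i) an exact robustness condition for all states, (ii) a strengthening of (1) that uses only binary type-II errors and the largest eigenvalue of $\sigma$, and is exact for pure $\sigma$, (iii) the optimal extension of the tightness theorem of Ref. [4] to all class probabilities, and (iv) the optimal trace-distance radius around pure states. Item (i) is a short duality argument, and the main work lies in the other three.

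'Results' states the theorems and illustrates them with an example. 'Discussion' describes their scope, and 'Methods' contains the proofs.

**Table I. Summary of results for $p_A+p_B<1$.** Bold entries are optimal.

| Question | States | Earlier work | This work |
|---|---|---|---|
| Robustness condition | arbitrary | (1) and (2), sufficient | **Theorem 1** |
| Condition from binary tests | arbitrary | (1) | Theorem 2 |
| Condition from binary tests | $\sigma$ pure | (1) | **Theorem 3** |
| Converse to (1) | arbitrary | none | **Theorem 4** |
| Trace-distance radius | $\sigma$ pure, $d\ge3$ | $(p_A-p_B)/2$ [4] | **Theorem 5** |

## II. RESULTS

### A. Preliminaries

*Notation.* States act on a Hilbert space $\mathcal H$ of finite dimension $d\ge2$. An effect is an operator with $0\le E\le I$. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and $x_+=\max\{x,0\}$.

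*Quantum hypothesis testing.* For a Hermitian operator $H$ and $\alpha\in[0,1]$, let

$$\beta^*_\alpha(\sigma,H)=\min\{\operatorname{Tr}[H(I-M)]:\ 0\le M\le I,\ \operatorname{Tr}[\sigma M]\le\alpha\}.$$

When $H$ is a state, this is the optimal type-II error. For fixed $\sigma$ and $\rho$ we abbreviate

$$h(x)=\beta^*_{1-x}(\sigma,\rho)=\min\{\operatorname{Tr}[\rho E]:\ 0\le E\le I,\ \operatorname{Tr}[\sigma E]\ge x\}.\tag{3}$$

The function $h$ is convex and $h(0)=0$. By rescaling, an optimal $E$ can be chosen with $\operatorname{Tr}[\sigma E]=x$.

*Quantum classifiers.* A $K$-class classifier is a channel followed by a measurement. In the Heisenberg picture it is a POVM $\{\Lambda_k\}_{k=1}^K$. It predicts the class with the largest score $y_k(\sigma)=\operatorname{Tr}[\sigma\Lambda_k]$. We call it *consistent* with $(p_A,p_B)$ if

$$y_{k_A}(\sigma)\ge p_A>p_B\ge\max_{k\ne k_A}y_k(\sigma).$$

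We put $p_C=1-p_A-p_B$ and assume throughout that

$$0\le p_C\le (K-2)p_B.\tag{4}$$

This loses no generality. If the first inequality fails, replace $p_B$ by $1-p_A$. If the second fails, replace $p_A$ by $1-(K-1)p_B$. Neither replacement changes the set of consistent classifiers.

*Quantum adversarial robustness.* The worst-case margin at an adversarial state $\rho$ is

$$m=\min_{\text{consistent classifiers}}\Big[y_{k_A}(\rho)-\max_{k\ne k_A}y_k(\rho)\Big].$$

We call $\rho$ *robust* if $m>0$. Thus a tie counts as a failure, as in the tightness theorem of Ref. [4]. Condition (1) says that

$$m_0:=h(p_A)+h(1-p_B)-1$$

is positive.

### B. Exact robustness conditions from quantum hypothesis testing

Condition (1) becomes exact if we may move a positive operator from one alternative hypothesis to the other.

**Theorem 1 (Exact robustness condition).** *For all states $\sigma,\rho$,*

$$1+m=\sup_{Y\ge0}\left[\beta^*_{1-p_A}(\sigma,\rho+Y)+\beta^*_{p_B}(\sigma,\rho-Y)\right].\tag{5}$$

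*Hence $\rho$ is robust if and only if the bracket exceeds $1$ for some $Y\ge0$. Prescribing the entire vector $y(\sigma)$, with largest entries $p_A$ and $p_B$, does not change the worst-case margin.*

The choice $Y=0$ gives (1). By the last statement, no certificate based on the two states and the benign class probabilities can do better than (5).

The variable $Y$ is a $d\times d$ matrix. Our next bound uses only $2\times2$ matrices. The idea is that a nearly pure input leaves coherence between the outcomes of a dilated measurement. Letting two outcomes interfere produces further binary tests, and each of them must obey (3).

Suppose the largest eigenvalue of $\sigma$ is at least $1-\varepsilon$, where $0\le\varepsilon\le1$, and define

$$D=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad \Gamma=\begin{pmatrix}p_A&\chi\\ \chi&p_C\end{pmatrix},\qquad \chi=\sqrt{(p_A-\varepsilon)_+(p_C-\varepsilon)_+}.\tag{6}$$

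For pure $\sigma$ we always take $\varepsilon=0$.

**Theorem 2 (Weighted QHT bound).** *Let $\sigma,\rho$ be arbitrary states. For every finite decomposition $D=\sum_jw_jE_j$ with $w_j\ge0$ and effects $E_j$ on $\mathbb C^2$,*

$$1+m\ \ge\ \sum_j w_j\,\beta^*_{1-\operatorname{Tr}[\Gamma E_j]}(\sigma,\rho).\tag{7}$$

The decomposition $D=\operatorname{diag}(1,0)+I$ recovers (1). Decompositions with off-diagonal entries give new conditions.

*Optimality for pure benign states.* For pure $\sigma$, a one-parameter family of decompositions gives the exact margin. Put

$$w(\theta)=1+\cos^2\theta,\qquad x(\theta)=\frac{(\sqrt{2p_A}\cos\theta+\sqrt{p_C}\sin\theta)^2}{w(\theta)},\qquad G(\theta)=w(\theta)\,\beta^*_{1-x(\theta)}(\sigma,\rho).$$

The Cauchy–Schwarz inequality gives $x(\theta)\le p_A+p_C\le1$.

**Theorem 3 (Tightness).** *If $\sigma$ is pure and $\rho$ is arbitrary, then*

$$1+m=\sup_\theta\,[\,G(\theta)+G(\theta+\pi/2)\,].\tag{8}$$

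*Hence $\rho$ is robust if and only if $G(\theta)+G(\theta+\pi/2)>1$ for some $\theta$.*

Around a pure state, binary QHT therefore determines multiclass robustness completely. We can also say exactly when (8) improves on (1).

**Corollary 1.** *Let $\sigma=|\psi\rangle\langle\psi|$ and $p_C>0$. Then $m=m_0$ if and only if $h$ is linear on $[0,1-p_B]$. In particular, every $\rho$ with $m_0=0$ whose support does not contain $\psi$ is robust. Such states exist for every $(p_A,p_B)$ with $p_C>0$.*

*The optimal converse to condition (1).* For general states we ask how far the gap $p_A-p_B$ must shrink before a violation of (1) implies a successful attack. For $t\ge1$, let

$$p_A^{(t)}=\frac{1-p_C}2+\frac{p_A-p_B}{2t},\qquad p_B^{(t)}=\frac{1-p_C}2-\frac{p_A-p_B}{2t}.$$

This divides the gap by $t$, keeps $p_C$ fixed and preserves (4). Let $z_0\approx0.4534$ be the real root of $z^3+2z=1$, and define

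$$\kappa(z)=\begin{cases}1+c^2,&0\le z<z_0,\\[2pt] \sqrt{1+z},&z_0\le z<1,\end{cases}\tag{9}$$

where in the first case $c$ is the unique nonnegative root of

$$q(c)=(1-z)c^4+(1-2z)c^2+2zc-z.$$

Then $\kappa(0)=1$, $1<\kappa(z)<\sqrt2$ for $0<z<1$, and $\kappa(z)\to\sqrt2$ as $z\to1$.

**Theorem 4 (Sharp converse).**

*(a) Suppose that $\sigma,\rho$ violate (1), and let $t=\kappa(p_C)$. Then some classifier consistent with $(p_A^{(t)},p_B^{(t)})$ has nonpositive margin at $\rho$.*

*(b) Fix $z\in(0,1)$, $K>2/(1-z)$ and $1\le t<\kappa(z)$. Then the conclusion of (a) fails, with this $t$, for some states on $\mathbb C^4$ and some $(p_A,p_B)$ with $p_C=z$ that violate (1).*

At $p_C=0$, part (a) is the tightness theorem of Ref. [4]. The inequality $K>2/(1-z)$ is forced by (4) and $p_A>p_B$ when $p_C=z>0$. Part (b) therefore shows that $\kappa$ is optimal for every possible combination of $p_C$ and $K$.

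### C. Closed form robustness condition

Hölder duality certifies every $\rho$ with $T(\rho,\sigma)<(p_A-p_B)/2$. For a pure benign state and a mixed adversarial state, this is the largest trace-distance radius obtained in Ref. [4]. The optimal radius is as follows.

**Theorem 5 (Trace-distance radius).** *For arbitrary $\sigma$, every $\rho$ with $T(\rho,\sigma)<\lambda_{\max}(\Gamma-D^{-1})$ is robust. For pure $\sigma$ this radius equals*

$$r_T=\frac{\sqrt{(1-2p_B)^2+8p_A}-1-2p_B}{4},\tag{10}$$

*the positive solution of $(1+2r)(r+p_B)=p_A$. If $\sigma$ is pure and $d\ge3$, some state of rank at most two at trace distance exactly $r_T$ from $\sigma$ is not robust.*

The defining equation can be written as $r_T=(p_A-p_B)/(1+2r_T+2p_B)$. It also gives $r_T\le\frac12-p_B$, with equality only for $p_C=0$. Thus $r_T$ strictly exceeds the Hölder radius whenever $p_C>0$, and the ratio tends to $2$ as $p_A\to0$.

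### D. Toy example with a mixed adversarial state

Take $K=10$, $p_A=0.36$ and $p_B=0.09$. The Hölder radius is $0.135$, whereas $r_T\approx0.176$.

Now let $\sigma=|0\rangle\langle0|$ undergo a rotation followed by leakage to a third level:

$$\rho=0.98\,|\phi\rangle\langle\phi|+0.02\,|2\rangle\langle2|,\qquad |\phi\rangle=\cos\omega\,|0\rangle+\sin\omega\,|1\rangle,\qquad\sin\omega=0.17.$$

An optimal effect in (3) can be supported on the span of $|0\rangle$ and $|1\rangle$. The type-II error for two pure states [8, Lemma 1] then gives

$$h(x)=0.98\left(\sqrt x\cos\omega-\sqrt{1-x}\sin\omega\right)_+^2.$$

The left side of (1) is about $0.978$, so (1) fails. The fidelity is about $0.952$, below the threshold $0.955$ in (2). However, $G(\pi/4)\approx1.031$, so $\rho$ is robust by Theorem 3.

All three comparisons are strict. By continuity they persist when both states pass through a sufficiently weak depolarizing channel, with Theorem 2 in place of Theorem 3. Thus (7) also certifies full-rank pairs that (1) and (2) both miss.

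### E. Robustness certification

The new conditions need no additional measurements of the classifier. Run it $N$ times on $\sigma$, and let $\hat y_1\ge\hat y_2$ be the two largest frequencies. Put $\eta=\sqrt{\ln(2K/\alpha)/(2N)}$, $p_A=\hat y_1-\eta$ and $p_B=\hat y_2+\eta$. Abstain if $p_A\le p_B$. Otherwise enforce (4) and apply Theorem 1, 2, 3 or 5. By Hoeffding's inequality and a union bound, an invalid certificate is issued with probability at most $\alpha$.

## III. DISCUSSION

For commuting states, the two Neyman–Pearson tests in (1) occupy opposite ends of the likelihood-ratio order and fit into one classifier. This is why the classical certificate of Ref. [5] is tight. For noncommuting states the tests can overlap, which restricts the possible classifiers and enlarges the robust region. Theorem 3 computes this effect around pure states. Theorem 4 gives its largest possible size, measured by the class-probability gap, over all states and dimensions.

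For a mixed benign state, our exact condition remains an SDP, and we do not claim that Theorem 2 is tight. Likewise, Theorem 5 is proved optimal only for pure benign states with $d\ge3$. It would be useful to find the optimal trace-distance radius as a function of the full spectrum of $\sigma$.

## IV. METHODS

We use Sion's minimax theorem [14] in the following form. If $f(u,v)$ is continuous, convex in $u$ on a compact convex set and concave in $v$ on a convex set, then $\min_u\sup_vf=\sup_v\min_uf$.

### A. Proof of Theorem 1

**Lemma 1.** *The margin $m$ is the minimum of $\operatorname{Tr}[\rho(A-B)]$ subject to*

$$A,B\ge0,\qquad A+B\le I,\qquad\operatorname{Tr}[\sigma A]\ge p_A,\qquad\operatorname{Tr}[\sigma B]\le p_B.\tag{11}$$

*Some minimizer satisfies both trace constraints with equality.*

*Proof.* For a consistent classifier, every pair $(\Lambda_{k_A},\Lambda_k)$ with $k\ne k_A$ satisfies (11). Hence $m$ is at least the minimum.

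Conversely, take a minimizer and scale $A$ down until $\operatorname{Tr}[\sigma A]=p_A$. Since $\operatorname{Tr}[\sigma(I-A)]\ge p_B$, we can add a fraction of $I-A-B$ to $B$ until $\operatorname{Tr}[\sigma B]=p_B$. Neither step increases the objective. The remainder $C=I-A-B$ now has $\operatorname{Tr}[\sigma C]=p_C$. If $p_C=0$, add $C$ to $B$ and assign zero to any other classes. Otherwise divide $C$ equally among the other $K-2$ classes. By (4) the resulting classifier is consistent, and its margin is at most the minimum. ∎

Dividing $C$ in other proportions reproduces any prescribed probabilities of the remaining classes. This proves the last statement of Theorem 1.

To prove (5), let $A$ and $B$ range independently over the effects satisfying the trace constraints in (11), and consider

$$\operatorname{Tr}[(\rho+Y)A]+\operatorname{Tr}[(\rho-Y)(I-B)]=1+\operatorname{Tr}[\rho(A-B)]+\operatorname{Tr}[Y(A+B-I)].$$

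The supremum over $Y\ge0$ is $1+\operatorname{Tr}[\rho(A-B)]$ if $A+B\le I$, and is infinite otherwise. For fixed $Y$, the minimum over $A,B$ is the bracket in (5). Sion's theorem and Lemma 1 give the claim. ∎

### B. Proof of Theorem 2

Fix a minimizer $A,B$ from Lemma 1 with equality in the trace constraints, and let $C=I-A-B$.

**Lemma 2.** *There is a positive linear map $\Phi$ from operators on $\mathcal H$ to $2\times2$ matrices such that $\Phi(\sigma)=\Gamma$ and, for every $\tau$, the diagonal entries of $\Phi(\tau)$ are $\operatorname{Tr}[\tau A]$ and $\operatorname{Tr}[\tau C]$.*

*Proof.* Write $\sigma=(1-\varepsilon)|\psi\rangle\langle\psi|+\sigma'$ with $\sigma'\ge0$ and $\operatorname{Tr}\sigma'=\varepsilon$. Choose a unitary $U$ for which $\sqrt A\,\psi$ and $U\sqrt C\,\psi$ are linearly dependent. Put $J_1=\sqrt A$, $J_2=U\sqrt C$ and

$$\Phi_0(\tau)_{ij}=\operatorname{Tr}[J_i\tau J_j^\dagger].$$

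For $\tau\ge0$ this is a Gram matrix. Thus $\Phi_0$ is positive. It has the required diagonal and does not increase the trace.

By the choice of $U$, the matrix $\Phi_0(|\psi\rangle\langle\psi|)$ has a unit null vector $\xi$. Therefore

$$\langle\xi|\Phi_0(\sigma)|\xi\rangle=\langle\xi|\Phi_0(\sigma')|\xi\rangle\le\varepsilon,$$

so $\Phi_0(\sigma)-\varepsilon I$ is not positive definite. If $p_A,p_C>\varepsilon$, its determinant must be nonpositive, which means $|\Phi_0(\sigma)_{12}|\ge\chi$. Otherwise $\chi=0$ and this inequality is trivial.

Choose $|\zeta|\le1$ with $\zeta\,\Phi_0(\sigma)_{12}=\chi$. Define $\Phi$ by multiplying the $(1,2)$ entry of $\Phi_0$ by $\zeta$ and the $(2,1)$ entry by $\bar\zeta$. This preserves positivity and the diagonal. ∎

The adjoint $\Phi^\dagger$ is positive and $\Phi^\dagger(I)=A+C\le I$, so it maps effects to effects. Let $R=\Phi(\rho)\ge0$. Using $\Phi^\dagger(E)$ in (3) gives

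$$\operatorname{Tr}[RE]\ge h(\operatorname{Tr}[\Gamma E])\quad\text{for every effect }E\text{ on }\mathbb C^2.\tag{12}$$

Since $2A+C=I+A-B$, we also have

$$\operatorname{Tr}[RD]=1+m.\tag{13}$$

Summing (12) for $E=E_j$ with weights $w_j$ proves Theorem 2. ∎

### C. Proofs of Theorem 3 and Corollary 1

Let $\sigma=|\psi\rangle\langle\psi|$. Then $\Gamma=\gamma\gamma^{\mathsf T}$ with $\gamma=(\sqrt{p_A},\sqrt{p_C})^{\mathsf T}$. Put $v=D^{1/2}\gamma$. For an angle $\theta$, define

$$e_1=(\cos\theta,\sin\theta)^{\mathsf T},\qquad e_2=(-\sin\theta,\cos\theta)^{\mathsf T},\qquad w_j=e_j^{\mathsf T}De_j,\qquad x_j=(e_j^{\mathsf T}v)^2/w_j.$$

Then $w_1+w_2=3$ and $G(\theta)+G(\theta+\pi/2)=\sum_jw_jh(x_j)$.

*Lower bound.* The projections $E_j=D^{1/2}e_je_j^{\mathsf T}D^{1/2}/w_j$ satisfy $\sum_jw_jE_j=D$ and $\operatorname{Tr}[\Gamma E_j]=x_j$. Theorem 2 gives "$\ge$" in (8).

*Upper bound.* Work in an eigenbasis of $\rho$, with phases chosen so that $\psi$ is real. We first show that for each $x\in[0,1]$ there is a real vector $a$ with

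$$\|a\|\le1,\qquad a^{\mathsf T}\psi=\sqrt x,\qquad a^{\mathsf T}\rho a\le h(x).\tag{14}$$

For $x=0$ take $a=0$. Otherwise take an optimal effect $E$ in (3) with $\psi^{\mathsf T}E\psi=x$. Averaging it with its complex conjugate makes it real. The vector $a=E\psi/\sqrt x$ satisfies $aa^{\mathsf T}\le E$ by Cauchy–Schwarz, and (14) follows.

Let $\mathcal V$ be the set of real $d\times2$ matrices $V$ with $V^{\mathsf T}\psi=v$ and $\operatorname{Tr}[V^{\mathsf T}V]\le3$. It is compact and convex, and it contains $\psi v^{\mathsf T}$. For real $2\times2$ matrices $L\ge0$, put

$$f(V,L)=\operatorname{Tr}[V^{\mathsf T}\rho V]+\operatorname{Tr}[L(V^{\mathsf T}V-D)].$$

This function is convex in $V$ and affine in $L$.

If $V^{\mathsf T}V\not\le D$, then $\sup_Lf(V,L)=\infty$. If $V^{\mathsf T}V\le D$, let $V_1,V_2$ be the columns of $V$ and set

$$A'=\tfrac12V_1V_1^{\mathsf T},\qquad C'=V_2V_2^{\mathsf T},\qquad B'=I-A'-C'.$$

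Since $VD^{-1/2}$ is a contraction, $A'+C'=VD^{-1}V^{\mathsf T}\le I$. The constraint $V^{\mathsf T}\psi=v$ gives $\operatorname{Tr}[\sigma A']=p_A$ and $\operatorname{Tr}[\sigma B']=p_B$. Hence $(A',B')$ satisfies (11), and $f(V,0)=\operatorname{Tr}[\rho(2A'+C')]\ge1+m$. Sion's theorem now yields

$$1+m\le\min_{V\in\mathcal V}\sup_{L\ge0}f(V,L)=\sup_{L\ge0}\min_{V\in\mathcal V}f(V,L).\tag{15}$$

Fix $L$ and choose $\theta$ so that $L=\sum_j\ell_je_je_j^{\mathsf T}$, with $\ell_j\ge0$. Take $a_j$ from (14) with $x=x_j$, and change its sign if necessary so that $\sqrt{w_j}\,a_j^{\mathsf T}\psi=e_j^{\mathsf T}v$. The matrix $V=\sum_j\sqrt{w_j}\,a_je_j^{\mathsf T}$ satisfies $V^{\mathsf T}\psi=v$ and $\operatorname{Tr}[V^{\mathsf T}V]=\sum_jw_j\|a_j\|^2\le3$. It therefore lies in $\mathcal V$, and

$$f(V,L)=\sum_jw_j\,a_j^{\mathsf T}\rho a_j+\sum_j\ell_jw_j(\|a_j\|^2-1)\le\sum_jw_jh(x_j).$$

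Together with (15), this proves "$\le$" in (8). ∎

*Proof of Corollary 1.* Let $n=1-p_B$, so that $0<p_A<n=\operatorname{Tr}\Gamma$. Suppose $m=m_0$. By (12), $R_{11}\ge h(p_A)$ and $\operatorname{Tr}R\ge h(n)$. By (13), both are equalities. Applying (12) to the projection $\Gamma/n$ gives

$$\operatorname{Tr}[R\,\Gamma/n]\ge h(n)=\operatorname{Tr}R.$$

Since $R\ge0$, this forces $R=h(n)\Gamma/n$. Hence $h(p_A)=p_Ah(n)/n$. A convex function that meets a chord at an interior point coincides with it, so $h$ is linear on $[0,n]$.

Conversely, suppose $h$ is linear there, and let $E$ be optimal for $h(n)$. The pair $((p_A/n)E,\ I-E)$ satisfies (11) and has objective value $m_0$. As $m\ge m_0$, we get $m=m_0$.

If $\psi\notin\operatorname{supp}\rho$, the projection onto $\ker\rho$ shows that $h$ vanishes near $0$. Linearity would then give $m_0=-1$. Thus $m_0=0$ implies $m>0$.

Finally, move a pure state $\rho$ continuously from $\sigma$ to an orthogonal state. Then $m_0$ changes continuously from $p_A-p_B>0$ to $-1$, so it vanishes at some pure state different from $\sigma$. ∎

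### D. Proof of Theorem 4

*The constants.* Write $z=p_C$ and $\kappa=\kappa(z)$. For $z<z_0$, the polynomial $q$ is strictly increasing on $[0,\infty)$ and equals $(1-z)(1+c^2)^2-(1+c^2-2cz)$. Using $(1+z_0^2)^2=1+z_0$, we find

$$q(z)=z(1-z)(z^3+2z-1)\le0,\qquad q(z_0)=(z_0-z)(1-z_0)>0.$$

Its root $c$ therefore lies in $[z,z_0)$. For $z\ge z_0$ we set $c=z$, and note that $1+z\le(1+z^2)^2$. In both cases,

$$z\le c<1,\qquad1\le\kappa\le1+c^2,\qquad\kappa^2(1-z)=1+c^2-2cz,\qquad(c-z)(1+c^2-\kappa)=0.\tag{16}$$

The next lemma merges two tests into one measurement. It is related to the known fact that any two binary observables become jointly measurable at visibility $1/\sqrt2$ [15]. Here we preserve only the difference of the tests, up to a factor, and must also control their total weight. The proof uses the standard algebra of two projections [16].

**Lemma 3.** *Let $0\le c<1$ and $1\le\kappa\le1+c^2$. For any effects $P,Q$ there are $A,B\ge0$ with $A+B\le I$ and*

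$$A-B=\frac{P-Q}{\kappa},\qquad A+B\le\frac{(1+c^2)I+2c(P+Q-I)}{\kappa^2}.$$

*Proof.* Every effect $E$ is the upper left block of the projection

$$\begin{pmatrix}E&\sqrt{E-E^2}\\ \sqrt{E-E^2}&I-E\end{pmatrix}.$$

All the conclusions survive compression to that block, so we may assume that $P$ and $Q$ are projections. Then $S=P+Q-I$ and $\Delta=P-Q$ satisfy $S\Delta=-\Delta S$ and $S^2+\Delta^2=I$.

On $[-1,1]$ define the strictly positive functions

$$\ell(x)=(1+c^2+2cx)/\kappa^2,\qquad g(x)=\min\{1,\ell(x)\}.$$

We claim that

$$\kappa^2g(x)g(-x)\ge1-x^2.\tag{17}$$

The left side is one of $\kappa^2$, $\kappa^2\ell(\pm x)$ and $\kappa^2\ell(x)\ell(-x)$. The first is at least $1$. The second equals $1-x^2+(c\pm x)^2$. For the third, $2c\le1+c^2$ gives

$$\kappa^2\ell(x)\ell(-x)=\frac{(1+c^2)^2-4c^2x^2}{\kappa^2}\ge\frac{(1+c^2)^2}{\kappa^2}(1-x^2)\ge1-x^2.$$

This proves (17).

Let $W=g(S)$. Anticommutation gives $\Delta g(S)^{-1}=g(-S)^{-1}\Delta$, and hence

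$$(W^{-1/2}\Delta W^{-1/2})^2=g(S)^{-1}g(-S)^{-1}(I-S^2)\le\kappa^2I.$$

Thus $-W\le\Delta/\kappa\le W$. Take $A=(W+\Delta/\kappa)/2$ and $B=(W-\Delta/\kappa)/2$. Their sum $W$ is bounded above by both $I$ and $\ell(S)$. ∎

*Part (a).* Let $P$ be optimal for $h(p_A)$ and $I-Q$ optimal for $h(1-p_B)$, with $\operatorname{Tr}[\sigma P]=p_A$ and $\operatorname{Tr}[\sigma Q]=p_B$. Then $\operatorname{Tr}[\rho(P-Q)]=m_0\le0$. By (16), the operators from Lemma 3 satisfy

$$\operatorname{Tr}[\rho(A-B)]\le0,\qquad\operatorname{Tr}[\sigma(A-B)]=\frac{p_A-p_B}{\kappa},\qquad\operatorname{Tr}[\sigma(A+B)]\le1-z.$$

Add the same fraction, at most one half, of $I-A-B$ to both operators until the last inequality is an equality. Their probabilities on $\sigma$ are then $p_A^{(\kappa)}$ and $p_B^{(\kappa)}$. Lemma 1 supplies the required classifier.

*Part (b).* Put

$$\mu=z/c\in(0,1],\qquad s=\sqrt{1-c^2},\qquad\lambda=\kappa/(2s).$$

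The last equation in (16) gives $(1-\mu)\kappa=(1-\mu)(1+c^2)$. Consequently

$$\mu s^2+(1-\mu)\kappa=1+c^2-2cz=\kappa^2(1-z).$$

Adding $\mu s^2$ and dividing by $2s$, we obtain

$$b:=\mu s+(1-\mu)\lambda=\kappa\left[\lambda(1-z)+\frac{\mu}{4\lambda}\right]>0.\tag{18}$$

Let $X,Z$ be Pauli matrices. For small $\delta>0$, put $Z_\delta=\cos\delta\,Z+\sin\delta\,X$, $X_\delta=\sin\delta\,Z-\cos\delta\,X$ and $c_\delta=c/\cos\delta<1$. On $\mathbb C^2\oplus\mathbb C^2$ consider the states

$$\sigma=\mu\,\frac{I+Z}{2}\oplus(1-\mu)\frac{I+\lambda\delta Z}{2},\qquad\rho=\mu\,\frac{I+Z_\delta}{2}\oplus(1-\mu)\frac I2,$$

and the projections

$$P_\pm=\frac{I-c_\delta Z_\delta\pm\sqrt{1-c_\delta^2}\,X_\delta}{2}\oplus\frac{I\pm Z}{2}.$$

Define $p_A=\operatorname{Tr}[\sigma P_+]$ and $p_B=\operatorname{Tr}[\sigma P_-]$. Direct calculation gives

$$p_A+p_B=1-\mu c=1-z,\qquad p_A-p_B=b\delta+O(\delta^2),\qquad\operatorname{Tr}[\rho P_+]=\operatorname{Tr}[\rho P_-].$$

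Since $K>2/(1-z)$, condition (4) holds for small $\delta$. Using the effects $P_+$ and $I-P_-$ in (3) shows that $m_0\le0$, so (1) is violated.

Suppose some classifier consistent with $(p_A^{(t)},p_B^{(t)})$ has nonpositive margin at $\rho$. Lemma 1 gives $A,B$ with exactly these probabilities on $\sigma$ and with $\operatorname{Tr}[\rho(A-B)]\le0$. Let $A_i,B_i$ be their diagonal blocks, and put

$$n_1=\langle0|A_1+B_1|0\rangle,\qquad n_2=\tfrac12\operatorname{Tr}[A_2+B_2].$$

Then $\mu n_1+(1-\mu)n_2=1-z+O(\delta)$. Here and below the error terms are uniform in $A,B$. Positivity, Cauchy–Schwarz and $A_1+B_1\le I$ give

$$\tfrac12|\operatorname{Tr}[X(A_1-B_1)]|\le|\langle0|A_1|1\rangle|+|\langle0|B_1|1\rangle|\le\sqrt{n_1}\le\lambda n_1+\frac1{4\lambda}.$$

Positivity also gives $\frac12|\operatorname{Tr}[Z(A_2-B_2)]|\le n_2$. Since

$$\sigma-\rho=\frac\delta2\big[(-\mu X)\oplus(1-\mu)\lambda Z\big]+O(\delta^2),$$

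these estimates and (18) imply

$$\frac{p_A-p_B}{t}\le\operatorname{Tr}[(\sigma-\rho)(A-B)]\le\delta\left[\lambda(1-z)+\frac\mu{4\lambda}\right]+O(\delta^2)=\frac{b\delta}{\kappa}+O(\delta^2).$$

The left side is $b\delta/t+O(\delta^2)$. As $t<\kappa$, this is impossible for all sufficiently small $\delta$. ∎

### E. Proof of Theorem 5

*Sufficiency.* Suppose $m\le0$. By (13), the positive matrix $D^{1/2}RD^{1/2}$ has trace at most one, so $R\le D^{-1}$. For every unit vector $\xi\in\mathbb C^2$,

$$\langle\xi|\Gamma-D^{-1}|\xi\rangle\le\langle\xi|\Gamma-R|\xi\rangle=\operatorname{Tr}[(\sigma-\rho)\Phi^\dagger(|\xi\rangle\langle\xi|)]\le T(\rho,\sigma),$$

because $\Phi^\dagger(|\xi\rangle\langle\xi|)$ is an effect. This proves the first statement. For pure $\sigma$,

$$\begin{aligned}\det(rI+D^{-1}-\Gamma)&=(r+\tfrac12)(r+1)-p_A(r+1)-p_C(r+\tfrac12)\\&=\tfrac12\left[(1+2r)(r+p_B)-p_A\right],\end{aligned}\tag{19}$$

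and the larger root is $r_T$.

*Optimality.* Write $r=r_T$. Since $d\ge3$, we can choose orthonormal vectors $|1\rangle,|2\rangle,|3\rangle$ in which $\psi$ has coordinates $(\sqrt{p_A},\sqrt{p_C},\sqrt{p_B})$. In these coordinates put

$$u=\left(\frac{\sqrt{p_A}}{r+\frac12},\ \frac{\sqrt{p_C}}{r+1},\ 0\right),\qquad\varphi=\psi-ru=\left(\frac{u_1}2,\ u_2,\ \sqrt{p_B}\right).$$

The vanishing of (19) says that $\langle u|\psi\rangle=1$. Let $\nu=\langle u|\varphi\rangle=u_1^2/2+u_2^2$ and

$$\rho=\frac1\nu\left[|\varphi\rangle\langle\varphi|+\left(\frac{u_1^2}4-p_B\right)|3\rangle\langle3|\right].$$

Since $p_B<\frac12$, we have $u_1^2/4=(r+p_B)/(1+2r)\ge p_B$, so $\rho\ge0$. Its diagonal is $(u_1^2/4,\ u_2^2,\ u_1^2/4)/\nu$. Hence it is a state of rank at most two.

The pair $A=|1\rangle\langle1|$, $B=|3\rangle\langle3|$ satisfies (11) and has $\operatorname{Tr}[\rho(A-B)]=0$, so $\rho$ is not robust. Finally,

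$$(\sigma-\rho)u=\psi-\varphi=ru.$$

The operator $\sigma-\rho$ is traceless, and it has at most one positive eigenvalue because $\sigma$ has rank one. Therefore $T(\rho,\sigma)=r$. ∎
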